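\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, mathtools, parskip, amsthm, dsfont, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathds{1}}

\title{Bernoulli factories and the existence of genealogies for reaction--diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A voting model represents a $[0,1]$-valued solution of $\partial_t u = \frac12 \Delta u + F(u)$ as the law of a vote passed from the leaves of a branching Brownian motion to its root.
Non-adaptive Bernoulli factories supply voting rules for non-polynomial $F$, but the resulting tree can explode.
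For Lipschitz $F$ with $F(0) \geq 0 \geq F(1)$, we prove that explosion can be avoided if and only if an explicit series in the polynomial approximation errors of $F$ diverges.
The test is passed when $F'$ is Lipschitz, and is failed by the ignition term $(u - \theta)_+ (1 - u)$.
Nevertheless, every such Lipschitz $F$ has a voting model in which finitely many individuals almost surely decide the vote of the root.
For continuous $F$ with the same signs which is Lipschitz near $0$ and $1$, Osgood's condition is necessary and sufficient for a model with this property under every, possibly time-inhomogeneous, Markov migration.
For every continuous $F$ with $-Ku \leq F(u) \leq K(1 - u)$, we construct a model in which the measurable ways of counting votes are in bijection with the solutions.
Under boundary conditions which cover mutation and frequency-dependent selection, all of these results except the necessity of Osgood's condition hold for any finite number of types, and a second series test determines when the Wright--Fisher ancestral selection graph can be made finite at all selection strengths.
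\end{abstract}

\section{Introduction}

Reading off the solution of a nonlinear equation from a random genealogy is a standard device in probability and population genetics.
Consider
\begin{equation}\label{pde}
\partial_t u = \tfrac12 \Delta u + F(u),
\end{equation}
where $u$ is the local frequency of an allele.
In a \emph{voting model}, a branching Brownian motion is run from $z$ for time $t$, its leaves draw alleles from $u_0$, and every other individual votes for an allele by applying a random rule to the votes of its children.
If the rules are matched to $F$ and the tree is finite, then the vote of the root has law $u_t(z)$.
McKean's representation of the Fisher--KPP equation is of this form \cite{McK75}, as is the majority vote for the Allen--Cahn equation \cite{EFP17}.
An, Henderson and Ryzhik found rules for all polynomials vanishing at $0$ and $1$ \cite{AHR23}.
With coalescence in place of spatial motion, such rules give ancestral selection graphs for Wright--Fisher diffusions with polynomial drift \cite{KN97, CHS22, Hum26}.

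Koskela, {\L}atuszy\'nski and Span\`o \cite{KLS24} saw that a voting rule is a \emph{non-adaptive} Bernoulli factory: it turns $x$-coins into an $f(x)$-coin, and fixes the number of coins before looking at any of them.
They used the factory of Keane and O'Brien \cite{KO94} to state a voting representation for all continuous, polynomially bounded $f$ \cite[Theorem 4]{KLS24}.
Their argument does not address whether the tree is finite.
The number of coins is the number of children, and if its tail is heavy then the tree explodes.
Votes can then no longer be propagated from the leaves, and it is not clear that the root has a vote at all.

Recent work gives some control of this tail.
The debiased factory of Koskela, Karvonen, {\L}atuszy\'nski and Span\`o \cite{KKLS25} uses $n$ coins with probability of order $n^{-\lambda}$, where $1 < \lambda < (\rho - 1)/2$ and $f \in C^\rho[0,1]$.
It therefore yields a finite tree when $\rho > 5$.
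Taylor \cite{Tay26} characterised the attainable power tails by polynomial approximation.
Both constructions require $0 < f < 1$ on the closed domain, which excludes the usual case $F(0) = F(1) = 0$.

We determine when a finite genealogy exists, and show that an infinite one can take its place when it does not.
Let $F : [0,1] \to \bbR$ be continuous with $-Kx \leq F(x) \leq K(1 - x)$ for some $K$, as it must be in any voting model.
Our results for this scalar case are as follows.
\begin{enumerate}
\item Suppose that $F$ is Lipschitz, and let $E_k(F)$ be its uniform distance from the polynomials of degree at most $k$.
A voting model with finite trees exists if and only if
\begin{equation}\label{tree_test}
\sum_{n = 1}^\infty \frac{1}{n \big( 1 + \sum_{k \leq n} k E_k(F) \big)} = \infty.
\end{equation}
There is a similar test for ancestral selection graphs (Theorem \ref{finite_theorem}).
\item If $F$ is Lipschitz, or only satisfies Osgood's condition, then it has a voting model in which the vote of the root is almost surely decided by a finite part of the tree (Theorem \ref{main_theorem}).
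One model serves for every spatial motion, and Osgood's condition on compact subsets of $(0,1)$ is necessary for that (Theorem \ref{converse_theorem}).
\item With no further assumption, $F$ has a voting model whose measurable, recursively consistent vote counts correspond one-to-one to the $[0,1]$-valued mild solutions of \eqref{pde} (Theorem \ref{main_theorem}).
Thus the solution is unique exactly when there is only one way to count the votes.
\end{enumerate}
Roughly, a finite tree takes two derivatives, a finitely decided vote takes one, and a measurable vote takes none.
Theorems \ref{main_theorem} and \ref{finite_theorem} are proved for any finite number of alleles, under boundary conditions given in Section \ref{preliminaries}.

In the language of recursive tree processes, the third result says that every solution is endogenous, and its proof is a version of the bivariate uniqueness argument of Aldous and Bandyopadhyay \cite{AB05}.
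Mach, Sturm and Swart \cite{MSS20} studied endogeny and root-determining subtrees in continuous time, for given rules with a finite mean number of children.
A link between explosion and non-uniqueness is known for multiplicative cascades \cite{DTW19}.
Our setting differs in that the equation is given, and the rules must be designed to withstand an explosion which cannot be avoided.
Adding Wright--Fisher noise to \eqref{pde} in one dimension changes the picture: coalescence then controls any offspring law \cite{BMS24}, and measurable drifts can be treated \cite{KT26}.
No such mechanism is available for \eqref{pde} itself.

\section{Preliminaries}\label{preliminaries}

Fix $d \geq 2$, and let $\bbS$ be the simplex of probability vectors on $[d] = \{1, \ldots, d\}$ with the distance $|x - x'| = \frac12 \sum_i |x_i - x_i'|$.
Under $\bbP_x$ the variables $X_0, X_1, \ldots$ are independent with law $x$.
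We write $\bar X_n$ for the empirical law of $X_1, \ldots, X_n$, and $B_n g(x) \coloneqq \bbE_x[ g( \bar X_n ) ]$.
The uniform norm is $\| \cdot \|$, and $E_k(g)$ is the uniform distance on $\bbS$ from $g$ to the polynomials of total degree at most $k$.
The constant $K$ may change from line to line.

A \emph{reaction term} is a continuous $F : \bbS \to \bbR^d$ with $\sum_i F_i = 0$.
We set $E_k(F) \coloneqq \max_i E_k(F_i)$, and let $\omega_F$ be the maximum of the moduli of continuity of the $F_i$.
We call $F$ \emph{Osgood} if $\int_0^1 dr / \omega_F(r) = \infty$.
When $d = 2$ we identify $x$ with $x_1 \in [0,1]$ and $F$ with $F_1$.

A reaction term is \emph{admissible} if there are $\kappa, c > 0$ and sets $A_i \subset [d]$ with $i \in A_i$ such that the functions
\begin{equation*}
\phi_i(x) \coloneqq F_i(x) + \kappa x_i, \qquad y_i(x) \coloneqq \sum_{l \in A_i} x_l
\end{equation*}
satisfy
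\begin{equation}\label{admissible}
\phi_i \geq c y_i \text{ on } \bbS, \qquad \phi_i = 0 \text{ on } \{ y_i = 0 \}.
\end{equation}
One can think of $A_i$ as the set of types which can give rise to type $i$.
An admissible $F$ is \emph{regular} if also $\phi_i \leq C y_i$ for some $C$.

\begin{remark}\label{boundary_remark}
For $d = 2$, admissibility is equivalent to $-Kx \leq F(x) \leq K(1 - x)$ for some $K$.
To obtain \eqref{admissible}, take $\kappa = K + 1$, let $A_1 = \{1\}$ if $F(0) = 0$ and $A_1 = \{1, 2\}$ otherwise, and choose $A_2$ likewise.
Every Lipschitz $F$ with $F(0) \geq 0 \geq F(1)$ is regular.
For any $d$, the replicator--mutator term
\begin{equation*}
F_i(x) = \sum_l x_l q_{li} + x_i \Big( s_i(x) - \sum_l x_l s_l(x) \Big)
\end{equation*}
is regular for every rate matrix $(q_{li})$ and all continuous fitnesses $s_i$, with $A_i = \{i\} \cup \{ l : q_{li} > 0 \}$.
\end{remark}

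A \emph{migration} is a jointly Borel family of Markov kernels $(\Pi_{t,s})_{0 \leq s \leq t}$ on a standard Borel space $Z$, with $\Pi_{t,t}$ the identity and $\Pi_{t,s} \Pi_{s,r} = \Pi_{t,r}$.
Here $\Pi_{t,s}(z, \cdot)$ is the law of the position at time $s$ of a lineage traced back from $(t, z)$.
Given a Borel $u_0 : Z \to \bbS$, a \emph{solution} is a Borel map $u : [0, \infty) \times Z \to \bbS$ with
\begin{equation}\label{mild}
u_t = \Pi_{t,0} u_0 + \int_0^t \Pi_{t,s} F(u_s) \, ds.
\end{equation}
For Brownian migration these are the mild solutions of \eqref{pde}.

A \emph{voting model} has countably many events $a$.
Each has a rate $\beta_a > 0$, a number of children $n_a \geq 1$ and a measurable rule $\gamma_a : [d]^{n_a} \times [0,1] \to [d]$, and the total rate $\beta \coloneqq \sum_a \beta_a$ is finite.
Let $Q_a(x) \in \bbS$ be the law of $\gamma_a(X_1, \ldots, X_{n_a}, U)$ under $\bbP_x$, where $U$ is an independent uniform variable.
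The model is a voting model \emph{for $F$} if
\begin{equation}\label{model}
F(x) = \sum_a \beta_a ( Q_a(x) - x ).
\end{equation}
For $d = 2$ this forces $-\beta x \leq F(x) \leq \beta (1 - x)$, so that $F$ is admissible.
Given \eqref{model}, variation of constants shows that \eqref{mild} is equivalent to
\begin{equation}\label{first_branching}
u_t = e^{-\beta t} \Pi_{t,0} u_0 + \int_0^t e^{-\beta (t - s)} \sum_a \beta_a \Pi_{t,s} Q_a(u_s) \, ds.
\end{equation}

The marked tree $\cT_{t,z}$ starts from a root at $(t, z)$, which migrates backwards in time and undergoes event $a$ at rate $\beta_a$.
If it reaches time $0$ without an event, at position $z'$, it is a leaf and draws a vote from $u_0(z')$.
If instead it first undergoes event $a$ at $(s, z')$, it receives a uniform mark $U$ and has $n_a$ children, which are the roots of independent copies of $\cT_{s,z'}$.
Its vote is to be obtained by applying $\gamma_a$ to their votes and $U$.
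Every generation of $\cT_{t,z}$ is finite, but there may be infinitely many generations.
We use three notions, in decreasing order of strength.
\begin{itemize}
\item The model is \emph{finite} if $\cT_{t,z}$ is almost surely finite for all $t$.
This depends only on the $\beta_a$ and $n_a$.
\item The root is \emph{decided at depth $m$} if, when the tree is cut off at generation $m$, all assignments of votes to that generation produce the same vote at the root.
It is \emph{decided} if this holds for some $m$, and hence for all larger $m$.
For a given migration and $u_0$, the model is decided if the root of every $\cT_{t,z}$ is almost surely decided.
\item A \emph{tally} is a Borel function $V$ from marked trees to $[d]$ such that, for every $(t, z)$ and almost surely, $V(\cT_{t,z})$ is the drawn vote if the root is a leaf, and is otherwise $\gamma_a( V(\cT^1), \ldots, V(\cT^{n_a}), U )$, where the $\cT^l$ are the subtrees of the children.
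We identify tallies which agree almost surely for every $(t, z)$.
\end{itemize}

\begin{lemma}\label{solution_lemma}
Fix a voting model for $F$, a migration and $u_0$.
The law of $V(\cT_{t,z})$, as a function of $(t, z)$, is a solution for every tally $V$.
Every solution $u$ satisfies
\begin{equation}\label{sandwich}
\bbP( \text{the root of } \cT_{t,z} \text{ is decided at depth } m \text{ with vote } i ) \leq u_t(z)_i.
\end{equation}
If the model is decided, then the law of the decided vote is the unique solution.
\end{lemma}

\begin{proof}
The first claim follows by conditioning on the first event and comparing with \eqref{first_branching}.
Now give the individuals of generation $m$ independent votes, with law $u_s(z')$ for one born at $(s, z')$.
By \eqref{first_branching} and induction on $m$, the resulting vote of the root has law $u_t(z)$, which proves \eqref{sandwich}.
In a decided model the decided vote is a tally, and the left-hand sides of \eqref{sandwich} sum to one in the limit $m \to \infty$.
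\end{proof}

All of our models are built from bounded, nonnegative, unbiased estimators in the following way.

\begin{lemma}\label{model_lemma}
Let $\psi_{ij} : [d]^{n_{ij}} \to [0, \beta_{ij}]$ for $i \in [d]$ and $j \geq 1$.
Suppose that $\beta = \sum_{i,j} \beta_{ij} < \infty$ and $\sum_j \bbE_x[ \psi_{ij}(X_1, \ldots, X_{n_{ij}}) ] = F_i(x) + \kappa x_i$.
Let event $(i, j)$ have rate $\beta_{ij}$ and $n_{ij} + 1$ children, with votes $X_0, \ldots, X_{n_{ij}}$.
Let the parent vote $i$ if $\beta_{ij} U < \psi_{ij}(X_1, \ldots, X_{n_{ij}})$, and vote $X_0$ otherwise.
This is a voting model for $F$.

Suppose also that changing a fraction $r$ of the arguments of $\psi_{ij}$ changes its value by at most $\omega_{ij}(r)$, where $\omega_{ij}$ is concave and nondecreasing.
Let $w(t)$ be the supremum over $s \leq t$ and $z$ of the probability that the root of $\cT_{s,z}$ is not decided.
Then, for any migration and $u_0$,
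\begin{equation}\label{undecided_bound}
w(t) \leq \int_0^t \Big[ \beta w(s) + \sum_{i,j} \min\{ \beta_{ij}, \omega_{ij}( w(s) ) \} \Big] ds.
\end{equation}
\end{lemma}

\begin{proof}
With $\mathbf{e}_i$ the $i$th unit vector, $\beta_{ij} ( Q_{ij}(x) - x ) = \bbE_x[ \psi_{ij} ] ( \mathbf{e}_i - x )$.
Summing gives $\sum_i ( F_i(x) + \kappa x_i ) ( \mathbf{e}_i - x ) = F(x)$.

Condition on the root undergoing event $(i, j)$ at time $s$, and let $R$ be the fraction of its children $1, \ldots, n_{ij}$ which are not decided, so that $\bbE[R] \leq w(s)$.
As their votes vary, $\psi_{ij}$ stays in an interval of length at most $\min\{ \beta_{ij}, \omega_{ij}(R) \}$.
The root is decided unless child $0$ is not decided or $\beta_{ij} U$ falls in this interval.
By Jensen's inequality this has probability at most $w(s) + \min\{ 1, \omega_{ij}(w(s)) / \beta_{ij} \}$.
A leaf is always decided, so integrating over the first event gives \eqref{undecided_bound}.
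\end{proof}

The next two results are needed only in Section \ref{finite_section}.
The first restates two estimates for Bernstein coefficients in terms of estimators.

\begin{thm}[Lemmas 3.1 and 4.2 of \cite{Tay26}]\label{taylor_theorem}
There is a constant $K_d$ with the following properties for all $k, n \geq 1$.
\begin{enumerate}
\item[(a)] If $P$ is a polynomial of degree at most $k$ and $\eta \coloneqq K_d k^2 / n < 1$, then there is a function $\hat P$ of $X_1, \ldots, X_n$ with $\bbE_x[ \hat P ] = P(x)$ on $\bbS$ and $| \hat P - P( \bar X_n ) | \leq \eta \| P \| / (1 - \eta)$.
\item[(b)] If $Q(x) = \bbE_x[ \psi ]$ for some $\psi : [d]^n \to [0, 1]$, then $E_k(Q) \leq K_d \min\{ 1, n^2 / k^4 \}$.
\end{enumerate}
\end{thm}

\begin{thm}[Chapter V, Theorem 9.1 of \cite{Har63}]\label{harris_theorem}
A voting model is finite if and only if $\int_0^{1/2} dx / \Phi(x) = \infty$, where
\begin{equation}\label{Phi}
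\Phi(x) \coloneqq \sum_a \beta_a [ (1 - x) - (1 - x)^{n_a} ].
\end{equation}
\end{thm}

\section{Voting on an infinite tree}

Our main result needs no control of the size of the tree.

\begin{thm}\label{main_theorem}
Every admissible $F$ has a voting model with the following properties, for every migration and every $u_0$.
\begin{enumerate}
\item[(a)] If $F$ is Osgood, then the model is decided, and the vote of the root of $\cT_{t,z}$ has law $u_t(z)$, where $u$ is the unique solution.
\item[(b)] Whether or not $F$ is Osgood, every solution is the law of exactly one tally.
Hence tallies and solutions are in bijection.
\end{enumerate}
\end{thm}

\begin{remark}
Like Keane and O'Brien \cite{KO94}, we subtract Bernstein polynomials from the target one at a time.
Their rules are thresholds, whereas ours inherit the modulus of continuity of $F$, and each of our steps removes almost all of what remains.
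The numbers of children are enormous by design.
In (b) this helps, because the law of large numbers makes the vote of a large family insensitive to the way its members were counted.
\end{remark}

\begin{proof}
We i) construct the model, ii) show that it is decided when $F$ is Osgood, and iii) establish the bijection.

i) Let $y = y_i$, let $\phi$ be any continuous function which satisfies \eqref{admissible} in place of $\phi_i$, and let $\varepsilon > 0$.
Put $g \coloneqq (\phi - \varepsilon / 2)_+$.
We claim that, for all large $n$ and some $c' > 0$,
\begin{equation}\label{one_step}
c' y \leq \phi - B_n g \leq \min\{ \phi, \varepsilon \}.
\end{equation}
The upper bound holds because $g \geq 0$, $\phi - g \leq \varepsilon / 2$ and $B_n g \to g$ uniformly.
By compactness there is $\delta > 0$ with $g = 0$ on $\{ y \leq 2 \delta \}$.
On $\{ y \leq \delta \}$, Chebyshev's inequality gives $B_n g \leq \| g \| y / (n \delta^2) \leq c y / 2$ for large $n$.
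On $\{ y \geq \delta \}$ we have $\phi - g \geq \min\{ c \delta, \varepsilon / 2 \}$, and uniform convergence completes the proof of \eqref{one_step}.
In particular, $\phi - B_n g$ again satisfies \eqref{admissible}, with a new constant.

Choose a concave, nondecreasing modulus of continuity $\omega$ for all of the $\phi_i$, with $\omega(r) \geq r$.
Since $\bbS$ is convex, $\omega_F$ is subadditive.
Hence its least concave majorant is at most $2 \omega_F$, and $\omega_F(r) / r$ is bounded below on $(0, 1]$ unless $\omega_F = 0$.
If $F$ is Osgood, we can therefore take $\int_0^1 dr / \omega(r) = \infty$.

Set $\beta_1 \coloneqq \max_i \| \phi_i \|$ and choose $0 < \beta_{j+1} \leq \beta_j / 2$ for $j \geq 1$.
If $F$ is Osgood, take $\beta_{j+1}$ so small that
\begin{equation}\label{beta_choice}
\int_0^{1/j} \frac{dr}{\Omega_j(r)} > j, \qquad \text{where } \Omega_j(r) \coloneqq d ( 2 \beta_1 + 2^j ) \omega(r) + 2 d \beta_{j+1}.
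\end{equation}
This is possible by monotone convergence.

Starting from $\phi_{i1} \coloneqq \phi_i$, define
\begin{equation*}
g_{ij} \coloneqq ( \phi_{ij} - \beta_{j+1} / 2 )_+, \qquad \phi_{i,j+1} \coloneqq \phi_{ij} - B_{n_j} g_{ij},
\end{equation*}
where $n_j$ is chosen as follows.
Given $n_1, \ldots, n_{j-1}$, put
\begin{equation*}
L_{j-1} \coloneqq 1 + 2 d \beta_1 + d \sum_{l < j} \beta_l n_l, \qquad \eta_j \coloneqq \exp( - j L_{j-1} ).
\end{equation*}
Take $n_j$ so large that, for every $i$, \eqref{one_step} holds with $\phi = \phi_{ij}$ and $\varepsilon = \beta_{j+1}$, and
\begin{equation}\label{n_choice}
\sup_{x \in \bbS} \bbE_x | g_{ij}( \bar X_{n_j} ) - g_{ij}(x) | \leq \eta_j.
\end{equation}
Then $0 \leq g_{ij} \leq \phi_{ij} \leq \beta_j$, so that $\phi_i = \sum_j B_{n_j} g_{ij}$.
Lemma \ref{model_lemma}, with $\psi_{ij} = g_{ij}( \bar X_{n_j} )$ and $\beta_{ij} = \beta_j$, gives a voting model for $F$ with total rate $\beta \leq 2 d \beta_1$.

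ii) The operator $B_n$ preserves concave moduli of continuity.
Indeed, samples from $x$ and $x'$ can be coupled so that the mean fraction of coordinates in which they differ is $|x - x'|$, and Jensen's inequality applies.
By induction, $\phi_{ij}$ and $g_{ij}$ have modulus $2^{j-1} \omega$, so we may take $\omega_{ij} = 2^{j-1} \omega$ in \eqref{undecided_bound}.
Fix $J$, and bound the minimum there by $\omega_{ij}$ for $j \leq J$ and by $\beta_j$ for $j > J$.
This gives
\begin{equation*}
w(t) \leq \bar w(t) \coloneqq \int_0^t \Omega_J( w(s) ) \, ds.
\end{equation*}
Since $\bar w' \leq \Omega_J( \bar w )$ almost everywhere, $\int_0^{\bar w(t)} dr / \Omega_J(r) \leq t$.
By \eqref{beta_choice}, $w(t) \leq 1 / J$ for every $J \geq t$.
Hence $w = 0$, and (a) follows from Lemma \ref{solution_lemma}.

iii) Fix a solution $u$.
Define a function $V_m$ of the marked tree by using the voting rules at all events $(i, j)$ with $j \leq m$.
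An individual who undergoes an event with $j > m$ at $(s, z')$ ignores its children, and uses its mark to draw a vote from $Q_{ij}( u_s(z') )$.
The individuals who are not ignored form a branching process with bounded offspring numbers, which is almost surely finite, so $V_m$ is well defined.
Its law $v$ satisfies \eqref{first_branching} with $v_t$ on the left, and with $Q_{ij}(v_s)$ in place of $Q_{ij}(u_s)$ for $j \leq m$.
These finitely many $Q_{ij}$ are polynomials, so Gr\"onwall's inequality gives $v = u$.

Let $V'$ be either $V_{m'}$ for some $m' \geq m$, or a tally with law $u$, and put
\begin{equation*}
w_m(t) \coloneqq \sup_{s \leq t, \, z \in Z} \bbP( V_m( \cT_{s,z} ) \neq V'( \cT_{s,z} ) ).
\end{equation*}
Condition on the root undergoing an event $(i, j)$ with $j \leq m$ at $(s, z')$.
Let $X_l$ and $X_l'$ be the values of $V_m$ and $V'$ on the subtree of child $l$.
The pairs $(X_l, X_l')$ are independent, both coordinates have the same law $u_s(z')$, and they differ with probability at most $w_m(s)$.
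A union bound and \eqref{n_choice} give, respectively, the two bounds in
\begin{equation*}
\bbE | g_{ij}( \bar X_{n_j} ) - g_{ij}( \bar X'_{n_j} ) | \leq \min\{ \beta_j n_j w_m(s), 2 \eta_j \}.
\end{equation*}
The two votes of the root thus differ with probability at most $w_m(s) + \min\{ n_j w_m(s), 2 \eta_j / \beta_j \}$.
Let $J \leq m$.
Use the first term of the minimum for $j \leq J$, the second for $J < j \leq m$, and the trivial bound of one for $j > m$.
Since $\sum_{j > J} \eta_j \leq 2 \eta_{J+1}$,
\begin{equation*}
w_m(t) \leq \int_0^t \big[ L_J w_m(s) + 4 d \eta_{J+1} + 2 d \beta_{m+1} \big] ds,
\end{equation*}
and therefore
\begin{equation*}
w_m(t) \leq 4 d t \, e^{ - (J + 1 - t) L_J } + 2 d t \, e^{t L_J} \beta_{m+1}.
\end{equation*}
Letting $m \to \infty$ and then $J \to \infty$ shows that $w_m(t) \to 0$, uniformly in the choice of $V'$.

It follows that any two tallies with law $u$ agree almost surely.
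It also follows that there is a sequence $m_k \to \infty$ along which $V_{m_k}$ and $V_{m_{k+1}}$ differ on $\cT_{t,z}$ with probability at most $2^{-k}$, for all $t \leq k$ and all $z$.
Put $V \coloneqq \limsup_k V_{m_k}$.
For every $(t, z)$, almost surely $V = V_{m_k}$ for all large $k$, both on $\cT_{t,z}$ and on the finitely many subtrees of the children of the root.
For large $k$, $V_{m_k}$ also obeys the voting rule at the root.
Hence $V$ is a tally with law $u$.
Together with Lemma \ref{solution_lemma}, this proves (b).
\end{proof}

For two types, part (a) has a converse.
It applies to each individual $F$, including those for which solutions are unique.

\begin{thm}\label{converse_theorem}
Let $d = 2$, and suppose that some voting model for $F$ is decided for every migration on three sites and every $u_0$.
Then the restriction of $F$ to every compact subinterval of $(0, 1)$ is Osgood.
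\end{thm}

\begin{proof}
Suppose that $F$ is not Osgood on $I = [\delta, 1 - \delta]$.
We design a migration which holds the solution, at each scale in turn, at a value near which $F$ oscillates most.

Put $f(x) \coloneqq F(x) + \beta x = \sum_a \beta_a Q_a(x)$.
The modulus of continuity $\omega$ of $F$ on $I$ satisfies $\sum_k 2^{-k} / \omega(2^{-k}) < \infty$.
In particular $2^{-k} = o( \omega(2^{-k}) )$, so the modulus $o_k$ of $f$ on $I$ at scale $2^{-k}$ is at least $\omega(2^{-k}) / 2$ for large $k$.
Choose $x_k^- < x_k < x_k^+$ in $I$ with
\begin{equation}\label{three_points}
x_k^+ - x_k^- \leq 2^{-k}, \qquad | f( x_k^\pm ) - f( x_k ) | = o_k / 2.
\end{equation}
Set $p \coloneqq \delta / 4$, $\mu \coloneqq 2 \| F \| / \delta$ and
\begin{equation*}
t_k \coloneqq \frac{12}{p} \sum_{l \geq k} \frac{2^{-l}}{o_l}.
\end{equation*}
Let $r_0$ and $r_1$ be $[0,1]$-valued solutions of $r' = F(r)$ started from $0$ and $1$, which exist by Peano's theorem because $F(0) \geq 0 \geq F(1)$.
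Fix $k_0$ so large that $(\beta + \mu) t_{k_0} \leq 1$, and that $r_0 \leq \delta / 2$ and $r_1 \geq 1 - \delta / 2$ on $[0, t_{k_0}]$.

The sites are $0$, $1$ and $\star$, and lineages never leave $0$ or $1$.
For $\ell \in [\delta / 2, 1 - \delta / 2]$, \emph{sending a lineage to level $\ell$} at time $s$ means moving it to a random site $z \in \{0, 1\}$ chosen so that $\bbE[ r_z(s) ] = \ell$.
For each $k \geq k_0$, a lineage at $\star$ behaves as follows as it moves backwards in time.
During $(t_{k+1}, t_k]$ it is sent to level $x_k - F(x_k) / \mu$ at rate $\mu$.
On reaching time $t_{k+1}$ it stays at $\star$ with probability $p$, and is otherwise sent to level $( x_k - p x_{k+1} ) / (1 - p)$.
Both levels are within $\delta / 2$ of $x_k$.
There is no migration at times greater than $t_{k_0}$.

Put $u_t(0) = r_0(t)$, $u_t(1) = r_1(t)$, and $u_t(\star) = x_k$ for $t \in (t_{k+1}, t_k]$.
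Continue $u_t(\star)$ by $r' = F(r)$ beyond $t_{k_0}$, and choose $u_0(\star)$ arbitrarily.
Within $(t_{k+1}, t_k]$ the migration cancels the reaction $F(x_k)$, and the move at time $t_{k+1}$ leads to a site at which the mean value of $u$ is $x_k$.
Thus $u_t = \Pi_{t,s} u_s + \int_s^t \Pi_{t,s'} F(u_{s'}) \, ds'$ for $0 < s \leq t$.
A lineage almost surely leaves $\star$ before reaching time $0$, so letting $s \to 0$ shows that $u$ is a solution.

Let $l_m(t)$ and $1 - h_m(t)$ be the probabilities that the root of $\cT_{t, \star}$ is decided at depth $m$ with vote $1$ and with vote $2$, respectively.
We show by induction on $m$ that
\begin{equation}\label{gap}
h_m(t) - l_m(t) \geq 2^{-k} \qquad \text{for all } k \geq k_0 \text{ and } t \in (t_{k+1}, t_k].
\end{equation}
This is clear for $m = 0$, where $l_0 = 0$ and $h_0 = 1$.
Assume it for $m$, and let $s \in (t_{k+2}, t_{k+1}]$.
The interval $[ l_m(s), h_m(s) ]$ contains $x_{k+1}$ by \eqref{sandwich}.
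By \eqref{three_points} and \eqref{gap} it also contains one of $x_{k+1}^\pm$, which we call $x'$.

Suppose that the root undergoes event $a$ at $(s, \star)$.
For any $x \in [ l_m(s), h_m(s) ]$, the children which are not decided at depth $m$ can be given independent random votes so that the votes of all children are independent $x$-coins.
Each such child can take either vote, and their subtrees are disjoint.
So if the root is decided at depth $m + 1$, then its vote does not depend on these choices.
It is therefore undecided at that depth with probability at least $| Q_a(x') - Q_a(x_{k+1}) |$.
By \eqref{three_points}, the sum of these probabilities with weights $\beta_a$ is at least $o_{k+1} / 2$.
Hence, for $t \in (t_{k+1}, t_k]$,
\begin{equation*}
h_{m+1}(t) - l_{m+1}(t) \geq \int_{t_{k+2}}^{t_{k+1}} p \, e^{ - (\beta + \mu) (t - s) } \frac{o_{k+1}}{2} \, ds \geq \frac{3}{e} 2^{-k} \geq 2^{-k}.
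\end{equation*}
This proves \eqref{gap}, and letting $m \to \infty$ shows that the model is not decided.
\end{proof}

A continuous function which is Lipschitz near $0$ and $1$, and Osgood on compact subintervals of $(0, 1)$, is Osgood on $[0, 1]$.
Theorems \ref{main_theorem} and \ref{converse_theorem} therefore combine as follows.

\begin{cor}
Let $F : [0, 1] \to \bbR$ be continuous, Lipschitz near $0$ and $1$, and satisfy $F(0) \geq 0 \geq F(1)$.
Then $F$ has a voting model which is decided for every migration and every $u_0$ if and only if $F$ is Osgood.
\end{cor}

\section{Finite genealogies}\label{finite_section}

We next determine when explosion can be avoided altogether.
We also treat the ancestral selection graph which a voting model for $F$ associates with the Wright--Fisher diffusion with drift $\sigma F$, where $\sigma > 0$ \cite{CHS22, KLS24}.
In that graph each lineage branches into $n_a$ lineages at rate $\sigma \beta_a$, and each pair of lineages merges at rate one.
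We call it \emph{finite} if the number of lineages, started from any finite value, almost surely does not explode.

\begin{thm}\label{finite_theorem}
Let $F$ be regular.
\begin{enumerate}
\item[(a)] $F$ has a finite voting model if and only if \eqref{tree_test} holds.
\item[(b)] $F$ has a voting model whose ancestral selection graph is finite for every $\sigma > 0$ if and only if
\begin{equation}\label{graph_test}
\sum_{n = 1}^\infty \frac{1}{n} \exp\Big( - \lambda \sum_{k \leq n} \frac{E_k(F)}{k} \Big) = \infty \qquad \text{for every } \lambda > 0.
\end{equation}
\end{enumerate}
Both conditions remain necessary if $F$ is not regular.
\end{thm}

The proof uses two lemmas.
The first telescopes polynomial approximants, as in \cite{KKLS25, Tay26}.
There, the signed increments are absorbed by a positive lower bound on the target.
Our target can vanish on a face of $\bbS$, so we replace that bound by a random one, obtained from Haldane's inverse sampling estimator \cite{Hal45}.

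\begin{lemma}\label{tail_lemma}
Let $\phi$ be continuous on $\bbS$ with $c y \leq \phi \leq C y$, where $c > 0$ and $y(x) = \sum_{l \in A} x_l$ for some $A \subset [d]$.
Then there are functions $\psi_l : [d]^{n_l} \to [0, \beta_l]$ and a constant $K$ such that $\phi(x) = \sum_{l \geq 1} \bbE_x[ \psi_l ]$ on $\bbS$, $\sum_l \beta_l < \infty$, and
\begin{equation}\label{tail_bound}
\sum_{l \, : \, n_l > K k^2} \beta_l \leq K ( E_k(\phi) + k^{-2} ) \qquad \text{for all } k \geq 1.
\end{equation}
\end{lemma}

\begin{proof}
We first approximate $\tilde\phi \coloneqq \phi - c y$ by bounded polynomial multiples of $y$.
For $j \geq 1$, let $k_j$ be the least integer $k \geq 2^{j/2}$ with $E_k(\phi) \leq 2^{-j}$.
There is a polynomial $P_j$ of degree at most $k_j$ with $\tilde\phi \leq P_j \leq \tilde\phi + 2^{1-j}$.
Put $\zeta_j \coloneqq ( y + 2^{-j} ) / 2 \in (0, 1]$, so that $0 \leq P_j \leq K \zeta_j$.
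The Fej\'er kernel defines a polynomial $r_j$ of degree $k_j - 1$ through
\begin{equation*}
r_j( \sin^2 \vartheta ) = \frac{ \sin^2( k_j \vartheta ) }{ k_j^2 \sin^2 \vartheta },
\end{equation*}
with $r_j(0) = 1$ and $0 \leq r_j(\zeta) \leq \min\{ 1, 1 / ( k_j^2 \zeta ) \}$ on $(0, 1]$.
Then
\begin{equation*}
S_j \coloneqq \frac{ 1 - r_j(\zeta_j) }{ 2 \zeta_j } P_j
\end{equation*}
is a polynomial of degree at most $2 k_j$, and $0 \leq S_j \leq K$.
Since $y S_j = P_j - r_j(\zeta_j) P_j - 2^{-j} S_j$, we have $\| y S_j - \tilde\phi \| \leq K 2^{-j}$.
Hence $R_j \coloneqq y ( S_j - S_{j-1} )$ satisfies $\| R_j \| \leq K 2^{-j}$.

By Theorem \ref{taylor_theorem}(a), with $\eta$ small and independent of $j$, there are unbiased estimators of $S_j$ and $R_j$ which use at most $K k_j^2$ observations and satisfy
\begin{equation*}
- c / 2 \leq \hat S_j \leq K, \qquad | \hat R_j | \leq K_0 2^{-j},
\end{equation*}
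for a constant $K_0$.
Fix $j_0 \geq 1$ with $K_0 2^{-j_0} \leq c / 2$.

In a separate sequence of observations, call an outcome in $A$ a success.
Let the second success occur at trial $N + 1$ and the third at trial $N' + 2$.
For $y > 0$ and $n \geq 1$ we have $\bbP_x( N = n ) = n y^2 (1 - y)^{n-1}$ and $\bbP_x( N' = n ) = \binom{n+1}{2} y^3 (1 - y)^{n-1}$, so that
\begin{equation}\label{haldane}
\bbE_x[ 1 / N ] = y, \qquad \frac{2}{n + 1} \bbP_x( N' = n ) = y \, \bbP_x( N = n ).
\end{equation}
For $l \geq 1$, write $I_l \coloneqq [ 2^{l-1}, 2^l )$ and $j \coloneqq l + j_0$, and define
\begin{align*}
\psi_l \coloneqq{}& \frac{ 2 \cdot \ind\{ N' \in I_l \} }{ N' + 1 } \Big( \hat S_j + \frac{c}{2} \Big) + \ind\{ N \in I_l \} \Big( \frac{c}{2N} - K_0 2^{-j} \Big) \\
& + \ind\{ N < 2^{l-1} \} \big( \hat R_j + K_0 2^{-j} \big).
\end{align*}
All three terms are nonnegative, the second by the choice of $j_0$, and their sum is at most $\beta_l \coloneqq K 2^{-j}$.
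Only the first $2^l + 1 \leq k_j^2$ trials are used, so $\psi_l$ is a function of $n_l \leq K k_j^2$ observations.

If $y = 0$, then every $\psi_l$ vanishes almost surely, and $\phi = 0$.
If $y > 0$, then the numbers $\pi_l \coloneqq \bbP_x( N \in I_l )$ sum to one.
Take expectations of the three terms, and sum each over $l$.
By \eqref{haldane}, and by telescoping in the third sum, the results are
\begin{equation*}
\sum_l \pi_l \, y \Big( S_j + \frac{c}{2} \Big), \qquad \frac{c y}{2} - \sum_l \pi_l K_0 2^{-j}, \qquad \sum_l \pi_l \big( \tilde\phi - y S_j + K_0 2^{-j} \big).
\end{equation*}
They add up to $\tilde\phi + c y = \phi$.
Finally, $k_j > k$ implies $2^{-j} < \max\{ k^{-2}, E_k(\phi) \}$, and summing a geometric series gives \eqref{tail_bound}.
\end{proof}

The second lemma is a discrete counterpart of Foucart's criterion for logistic continuous-state branching processes \cite{Fou19}.

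\begin{lemma}\label{graph_lemma}
With $\Phi$ as in \eqref{Phi}, put
\begin{equation*}
D(x) \coloneqq \exp\Big( - 2 \sigma \int_x^{1/2} \frac{ \Phi(r) }{ r (1 - r) } \, dr \Big).
\end{equation*}
The ancestral selection graph is finite if and only if $\int_0^{1/2} D(x) \, dx / x = \infty$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be the generator of the number of lineages, and let $h_n(x) \coloneqq 1 - (1 - x)^n$.
With $\mathcal{G}$ acting on $n$ and derivatives taken in $x$,
\begin{equation*}
\mathcal{G} h_n = \tfrac12 x (1 - x) h_n'' + \sigma \Phi h_n' = \frac{ x (1 - x) }{ 2 D } ( D h_n' )'.
\end{equation*}
Put $\Sigma(x) \coloneqq \int_x^{1/2} dr / D(r)$.
Since $\Phi(0+) = 0$, we have $1 / D(x) \leq K x^{-1/2}$, and so $\Sigma(0) < \infty$.
The function
\begin{equation*}
W(n) \coloneqq \int_0^{1/2} h_n(x) \frac{ 2 D(x) \Sigma(x) }{ x (1 - x) } \, dx
\end{equation*}
is finite and increasing, and it is bounded exactly when the integral in the statement converges.
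Tonelli's theorem for the branching terms, followed by integration by parts, gives
\begin{equation*}
\mathcal{G} W(n) = \int_0^{1/2} \Sigma \, ( D h_n' )' \, dx = h_n(1/2) - n \Sigma(0) D(0+).
\end{equation*}
Start from $n \geq 1$ lineages, and let $\tau_m$ be the first time at which there are at least $m$.
If the integral diverges, then $\mathcal{G} W \leq 1$ and Dynkin's formula yield $\bbP( \tau_m \leq t ) \leq ( W(n) + t ) / W(m) \to 0$.
If it converges, then $D(0+) = 0$ and $\mathcal{G} W \geq 1/2$, so that $\bbE[ \tau_m ] \leq 2 \sup W$ for every $m$, and the graph explodes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite_theorem}]
We compare
\begin{equation*}
G_1(n) \coloneqq 1 + \sum_{k \leq n} k E_k(F), \qquad G_0(n) \coloneqq 1 + \sum_{k \leq n} \frac{E_k(F)}{k}
\end{equation*}
with the truncated moments of a voting model,
\begin{equation*}
M_1(n) \coloneqq 1 + \sum_a \beta_a \min\{ n_a, n \}, \qquad M_0(n) \coloneqq 1 + \sum_a \beta_a \log \min\{ n_a, n \}.
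\end{equation*}
On $(0, 1/2]$ we have $x + \Phi(x) \asymp x + \sum_a \beta_a \min\{ 1, n_a x \}$, and $\Phi(x) / x$ is bounded below unless $\Phi = 0$.
By Theorem \ref{harris_theorem}, the model is finite if and only if $\sum_j 1 / M_1(2^j) = \infty$.
The same comparison gives $1 + \int_{1/n}^{1/2} \Phi(r) \, dr / r \asymp M_0(n)$.
By Lemma \ref{graph_lemma}, the ancestral selection graph is finite for every $\sigma$ if and only if $\sum_n n^{-1} e^{ - \lambda M_0(n) } = \infty$ for every $\lambda > 0$.
By Cauchy condensation, \eqref{tree_test} is equivalent to $\sum_j 1 / G_1(2^j) = \infty$.

For necessity, take any voting model for $F$.
By \eqref{model} and Theorem \ref{taylor_theorem}(b),
\begin{equation*}
E_k(F) \leq K_d \sum_a \beta_a \min\{ 1, n_a^2 / k^4 \}.
\end{equation*}
Summing over $k \leq n$, and splitting each sum at $k = \sqrt{n_a}$, gives
\begin{equation*}
G_1(n) \leq K M_1(n^2), \qquad G_0(n) \leq K M_0(n).
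\end{equation*}
As $M_1$ is nondecreasing, $\sum_j 1 / M_1(2^j)$ and $\sum_j 1 / M_1(4^j)$ diverge together.
Both necessity statements follow.

For sufficiency, apply Lemma \ref{tail_lemma} to each $\phi_i$, and then apply Lemma \ref{model_lemma}.
In the resulting model, $\bar\beta(r) \coloneqq \sum_{a : n_a > r} \beta_a$ satisfies $\bar\beta( K k^2 ) \leq K ( E_k(F) + k^{-2} )$.
Grouping the values of $r$ between $K k^2$ and $K (k + 1)^2$ yields
\begin{align*}
M_1(n) &= 1 + \sum_{r = 0}^{n - 1} \bar\beta(r) \leq K ( G_1(n) + \log n ), \\
M_0(n) &\leq 1 + \sum_{r = 1}^{n - 1} \frac{ \bar\beta(r) }{r} \leq K G_0(n).
\end{align*}
The second bound proves (b).
For (a), it remains to show that $\sum_j \min\{ b_j, 1 / j \} = \infty$, where $b_j \coloneqq 1 / G_1(2^j)$ is nonincreasing and not summable.
By condensation, this is equivalent to $\sum_l \min\{ 2^l b_{2^l}, 1 \} = \infty$, which holds because $\sum_l 2^l b_{2^l} = \infty$.
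\end{proof}

For regular $F$ on $[0,1]$, Jackson's theorem \cite{DL93} gives simple sufficient conditions.
If $F'$ is Lipschitz, then $E_k(F) = O(k^{-2})$ and \eqref{tree_test} holds.
If $\omega_F(r) \log(1/r) \to 0$ as $r \to 0$, then $E_k(F) = o( 1 / \log k )$ and \eqref{graph_test} holds.
Ignition terms show that finite, decided and undecided genealogies all occur for \eqref{pde} itself.

\begin{cor}
Let $F(x) = (x - \theta)_+^\rho (1 - x)$ with $\theta \in (0, 1)$ and $\rho > 0$, and let the migration be Brownian.
Then $F$ has a finite voting model if and only if $\rho \geq 2$.
It has a voting model which is decided for every $u_0$ if and only if $\rho \geq 1$.
\end{cor}

\begin{proof}
The function $F$ is regular, and $F'$ is Lipschitz when $\rho \geq 2$.
Let $P_k$ be a best approximant of degree $k$.
Bernstein's inequality bounds $( P_{2k} - P_k )''$ by $K k^2 E_k(F)$ near $\theta$.
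Telescoping over dyadic $k$ gives, for large dyadic $n$,
\begin{equation*}
| F(\theta + 1/n) - 2 F(\theta) + F(\theta - 1/n) | \leq K n^{-2} G_1(n).
\end{equation*}
The left-hand side is of order $n^{-\rho}$, so \eqref{tree_test} fails when $\rho < 2$.
For $\rho \geq 1$, Theorem \ref{main_theorem}(a) applies.
For $\rho < 1$, the equation $r' = F(r)$ has several solutions started from $\theta$, so by Lemma \ref{solution_lemma} no model is decided for $u_0 \equiv \theta$.
\end{proof}

\section{Implementability}

A decided model is an exact sampling algorithm.
Generate the tree one generation at a time, and after each generation compute the set of possible votes of every individual, working towards the root.
Stop when the set at the root is a singleton.
The procedure halts almost surely and returns a draw from $u_t(z)$.
It discretises neither space nor time, and uses $u_0$ only through samples.

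The rules in Theorem \ref{main_theorem} are defined recursively, but there is an explicit alternative when each $\phi_i$ is $L$-Lipschitz and bounded below by some $c > 0$.
It uses hypergeometric increments of the kind found in \cite{NP05, KKLS25}.
Put $\varepsilon_j \coloneqq L \sqrt{d} \, 2^{-j}$, and choose $j_0 \geq 1$ with $\varepsilon_{j_0} \leq c$.
Let $H_{ij}$ be the average of $\phi_i$ over the empirical laws of all subsamples of size $4^{j-1}$ from $X_1, \ldots, X_{4^j}$.
Define
\begin{equation*}
\psi_{i j_0} \coloneqq \phi_i( \bar X_{4^{j_0}} ) - \varepsilon_{j_0}, \qquad \psi_{ij} \coloneqq \phi_i( \bar X_{4^j} ) - H_{ij} + \varepsilon_j \quad \text{for } j > j_0.
\end{equation*}
The expectations telescope to $\phi_i$.
By the Cauchy--Schwarz inequality and the hypergeometric variance, the mean distance from the empirical law of a subsample to $\bar X_{4^j}$ is at most $\sqrt{d} \, 2^{-j}$.
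Hence $0 \leq \psi_{ij} \leq 2 \varepsilon_j$ for $j > j_0$.
Lemma \ref{model_lemma} applies with $\omega_{ij}(r) = 2 L r$, and the integrand in \eqref{undecided_bound} is at most $K w \log( e / w )$.
Osgood's lemma gives $w = 0$, so this model is decided.

Any Lipschitz $F$ on $[0, 1]$ with $F(0) \geq 0 \geq F(1)$ extends to a Lipschitz function on $[-1, 2]$ which points strictly inwards at both ends.
After rescaling, the explicit model then gives an unbiased estimator of $u_t(z)$ with values in $\{ -1, 2 \}$.
We have proved only that these algorithms terminate, and make no claim about their expected running times.

\section{Open problems}

The migration in Theorem \ref{converse_theorem} is tailored to $F$.
A Brownian lineage cannot be steered in the same way, and we do not know which individual functions $F$ have a decided model for \eqref{pde} alone.
With three or more types the question is open even for general migrations, because an undecided individual may still be unable to vote for some of the types.

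Theorem \ref{finite_theorem} gives necessary conditions for all reaction terms, but its construction uses the bound $\phi_i \leq C y_i$.
It would be interesting to find the right tests without that bound.
Our comparison between $M_0$ and $G_0$ also loses a constant factor.
When \eqref{graph_test} holds for some values of $\lambda$ but not for others, we therefore do not identify the critical selection strength for a finite ancestral selection graph.

Finally, the natural cost of a decided model is the size of the smallest subtree which decides the root.
Finding the lightest attainable tail for this size when $F$ is Lipschitz would show whether explosive genealogies can be of practical use.

\end{document}
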